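\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\w}{\omega}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A square root law for unions of subspaces]
{Dimension reduction for unions of subspaces with sign matrices: a square root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To decide whether a data set lies in a union of $l$ subspaces of dimension $k$, it is enough to look at its image under a generic linear map into $\R^{k+1}$. We ask how many dimensions are needed when the entries of the map are random signs. Up to a power of $\log(2k)$, the answer is $k\sqrt l$ for $l\le k^2$ and $k^2+k\log l$ for $l\ge k^2$, whatever the number of points and the position of the subspaces. The upper bound tolerates outliers, and it comes with a rule that converts every exact model of the reduced data into an exact model of the original data. The lower bound holds for every sign matrix, even one chosen with knowledge of the data.
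\end{abstract}

\maketitle

\section{Introduction}

Let $\F=\{f_1,\dots,f_m\}$ be a set of vectors in $\R^N$. In subspace clustering one looks for $l$ subspaces of dimension at most $k$ whose union contains $\F$, or comes as close to it as possible \cite{ACM08,VMS05}. When $N$ is large, a common strategy is to apply a matrix $A\in\R^{r\times N}$ with few rows, to cluster the vectors $Af_j$, and to carry the partition back to $\R^N$.

Aldroubi, Anastasio, Cabrelli and Molter \cite{AACM} analyzed this strategy with two kinds of matrices. For data lying exactly in a union of subspaces, they showed that Lebesgue almost every matrix with $k+1$ rows recovers an exact model. For noisy data, they obtained additive error bounds from a concentration inequality, which holds for Gaussian matrices and also for matrices of random signs. Sign matrices are cheap to store and to apply, and they allow exact arithmetic. But they form a set of measure zero, so the first result says nothing about them, and the second does not give exact recovery. How many rows of random signs are needed to solve the ideal problem exactly?

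The bounds that follow from earlier work either grow with $m$ or are at least of order $k\min\{l,k\}$ (see Section~\ref{sec-rel}). We show here that the answer, up to a power of $\log(2k)$, is
$$k\,\big(\min\{\sqrt l,\,k\}+\log l\big).$$
For instance, with $k$ subspaces of dimension $k$, a generic matrix needs $k+1$ rows and a sign matrix needs about $k^{3/2}$. To reach this rate the partition has to be carried back with some care, since taking the span of each class requires about $k^2$ rows in the same situation. The example behind the lower bound also shows that Gaussian matrices need about $k\min\{\sqrt l,k\}$ rows, at least, to preserve the optimal error of noisy data.

\section{Preliminaries}

Throughout, $l,k\ge1$ and $z\ge0$ are integers, $\log$ is the logarithm in base $2$, and
$$L=\log(2k),\qquad \mu=\min\{\sqrt l,\,k\},\qquad n=l+z+1 .$$
As in \cite{AACM}, a \emph{bundle} is a sequence $B=(V_1,\dots,V_l)$ of subspaces of dimension at most $k$, and
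$$e(\F,B)=\sum_{j=1}^m\min_{1\le a\le l}\dist^2(f_j,V_a),\qquad e_0(\F)=\min_B e(\F,B).$$
The data is \emph{$(l,k)$-sparse} when $e_0(\F)=0$. We allow in addition a number of arbitrary points.

\begin{definition}
A \emph{cover} of $\F$ is a partition $\bS=(S_0,S_1,\dots,S_l)$ of $\{1,\dots,m\}$ into possibly empty classes, such that $\#S_0\le z$ and
$$\dim\spn\{f_j\}_{j\in S_a}\le k\qquad\text{for }1\le a\le l.$$
If a cover exists, we say that $\F$ is \emph{$(l,k)$-sparse with $z$ outliers}.
\end{definition}

Every cover of $\F$ is a cover of $A\F=\{Af_1,\dots,Af_m\}$. The difficulty is that $A\F$ may have other covers.

We will consider random matrices $A_\w\in\R^{r\times N}$ for which there is $c_0>0$ with
\begin{equation}\label{conc}
\Pr\Big(\tfrac23\|x\|^2\le\|A_\w x\|^2\le\tfrac43\|x\|^2\Big)\ge1-2e^{-c_0r}
\qquad\text{for all }x\in\R^N .
\end{equation}
This is the concentration inequality of \cite{AACM} at the single value $\varepsilon=1/3$. A \emph{Bernoulli matrix} has independent entries, uniform in $\{\pm1/\sqrt r\}$. It satisfies (\ref{conc}) with $c_0=1/47$, by \cite{Ach03}. The factor $1/\sqrt r$ has no effect on covers.

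\section{Main results}

\subsection{Dimensionality reduction: Lifting a partition}

Let $z=0$ and let $\F$ be $(l,k)$-sparse. In \cite{AACM}, a cover of $A\F$ is lifted by taking the span in $\R^N$ of each class, and $A$ is called \emph{admissible} if these spans always have dimension at most $k$. For sign matrices this is a costly requirement.

\begin{example}\label{ex-span}
Let $l\ge2$ and $h=\min\{l-1,k\}$. Let $\F$ consist of $h$ copies of $\{0,\pm1\}^k\setminus\{0\}$ on disjoint sets of coordinates, and of a last class with $k+1-h$ further coordinate vectors. This set is $(l,k)$-sparse.

Suppose that $A$ has entries $\pm1$ and $(hk+1)^r<2^{hk}$. Then two vectors of $\{0,1\}^{hk}$ have the same image, so $A(v_1+\dots+v_h)=0$ for some $v_b$, not all zero, each of which is zero or belongs to the $b$-th copy. Move $v_b$ to the last class, or any point of the $b$-th copy if $v_b=0$. That class now has rank $k+1$, while its image has rank at most $k$. Hence an admissible sign matrix has at least $hk/\log(hk+1)$ rows.
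\end{example}

The points that were moved in this example are already explained by other subspaces. The following rule ignores such points.

\begin{definition}\label{def-prune}
Given a partition $\bS=(S_0,\dots,S_l)$, start with $V_1=\dots=V_l=\{0\}$ and go through $j=1,\dots,m$. If $j\in S_0$ or $f_j\in V_1\cup\dots\cup V_l$, do nothing. Otherwise replace $V_a$ by $V_a+\R f_j$, where $j\in S_a$. The final subspaces are the \emph{pruned spaces} of $\bS$.

A matrix $A$ is \emph{weakly admissible} for $\F$ if, for every cover $\bS$ of $A\F$, all the pruned spaces of $\bS$ in $\R^N$ have dimension at most $k$.
\end{definition}

\begin{lemma}\label{lem-weak}
Let $A$ be weakly admissible for $\F$. Then the pruned spaces of any cover of $A\F$ form a bundle whose union contains every $f_j$ with $j\notin S_0$. Moreover, for all $l'\le l$ and $z'\le z$, the set $\F$ is $(l',k)$-sparse with $z'$ outliers if and only if $A\F$ is.
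\end{lemma}

\begin{proof}
After an index $j\notin S_0$ is processed, $f_j$ lies in the union of the current subspaces, and these only grow. For the last assertion, complete a cover with $l'$ classes by empty classes, whose pruned spaces are $\{0\}$.
\end{proof}

\subsection{Dimensionality reduction: The ideal case and outliers}

We now state the two main theorems. Their proofs are in Section~\ref{sec-proofs}.

\begin{theorem}\label{thm-up}
Let $\F\subseteq\R^N$ be any finite data set, let $0<\delta<1$, and let $A_\w\in\R^{r\times N}$ satisfy (\ref{conc}). If
$$c_0r\ \ge\ \min\Big\{29\,k\sqrt l\,L^{3/2}+2kL\ln(8n),\ \ (k+1)(k\ln9+\ln n)\Big\}+\ln\frac2\delta,$$
then $A_\w$ is weakly admissible for $\F$ with probability at least $1-\delta$.
\end{theorem}

With substantially fewer rows, the reduced data can be covered although the original data cannot. This obstruction does not depend on the lifting rule.

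\begin{theorem}\label{thm-low}
Let $\Phi=k\big(\mu+\log(l+z/k)\big)$. There exist $N$ and a finite set $\F\subseteq\mathbb Z^N$ with the following properties.
\begin{enumerate}
\item[(i)] $\F$ is not $(l,k)$-sparse with $z$ outliers.
\item[(ii)] For every $H\ge1$, every $r\le\Phi/(132\log(2kH))$ and every integer matrix $A\in\mathbb Z^{r\times N}$ with entries bounded by $H$ in absolute value, $A\F$ is $(l,k)$-sparse with $z$ outliers.
\end{enumerate}
\end{theorem}

Denote by $r(l,k,z)$ the least $r$ such that, for every $N$ and every finite $\F\subseteq\R^N$ which is not $(l,k)$-sparse with $z$ outliers, the same is true of $A_\w\F$ with probability at least $1/2$, where $A_\w$ is an $r\times N$ Bernoulli matrix.

\begin{corollary}\label{cor-law}
There is an absolute constant $C$ such that
$$\frac{\Phi}{132\,L}\ \le\ r(l,k,z)\ \le\ C\,L^2\,\Phi .$$
The factor $L^2$ can be omitted when $l\ge k^2$. When $l\le k^2$ and there are no outliers,
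$$\frac{k\sqrt l}{132\,L}\ \le\ r(l,k,0)\ \le\ C\,k\sqrt l\,L^{3/2}.$$
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm-low} with $H=1$. For the upper bounds, apply Lemma~\ref{lem-weak} and Theorem~\ref{thm-up}, using the first term of the minimum when $l<k^2$ and the second otherwise. We have $\log n\le L+\log(l+z/k)$ in general, and $\ln(8n)=O(\sqrt l)$ when $z=0$.
\end{proof}

\subsection{Dimensionality reduction: The non-ideal case}

Gaussian matrices escape Theorem~\ref{thm-low} because they almost surely create no new linear relation among $k+1$ data points. They do create approximate relations, and these matter when $e_0(\F)>0$.

\begin{theorem}\label{thm-noise}
Let $k\ge9$ and $l\ge17$. There is a finite set $\F\subseteq\R^N$ with $e_0(\F)>0$ such that the following holds. If $r\le k\mu/64$ and $A_\w\in\R^{r\times N}$ is any random matrix with $\mathbb E\|A_\w x\|^2=\|x\|^2$ for all $x$, then with probability at least $1-1/k$,
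$$e_0(A_\w\F)\le k^6\,2^{-k\mu/(32r)}\,e_0(\F).$$
\end{theorem}

In particular, the optimal error drops by a factor of at least $k$ when $r\le k\mu/(224\log k)$.

\section{Proofs}\label{sec-proofs}

\subsection{Background and supporting results}

We use two standard facts. The first is the net argument familiar from compressed sensing \cite{BDDW08}.

\begin{lemma}\label{lem-net}
If $A_\w$ satisfies (\ref{conc}) and $U\subseteq\R^N$ is a fixed subspace, then $A_\w$ fails to be injective on $U$ with probability at most $2\cdot9^{\dim U}e^{-c_0r}$.
\end{lemma}

\begin{proof}
The unit sphere of $U$ has a $\frac14$-net with at most $9^{\dim U}$ points, and the maximum modulus of a quadratic form on the sphere is at most twice its maximum modulus on the net \cite[Lemmas 5.2 and 5.4]{Ver12}. If the event in (\ref{conc}) holds at every point of the net, then $\big|\|A_\w x\|^2-1\big|\le\frac23$ for all unit vectors $x\in U$.
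\end{proof}

The second is the triangular criterion used in two-families theorems \cite{Fra82,Lov77}.

\begin{lemma}\label{lem-tri}
Let $x_1,\dots,x_T$ lie in a space $Y$ of dimension at most $k$. Let $p_1,\dots,p_T$ be homogeneous polynomials of degree $s-1$ on $Y$, with $p_t(x_t)\ne0$ and $p_t(x_u)=0$ for $u<t$. Then $T\le k^{s-1}$.
\end{lemma}

\begin{proof}
The matrix $(p_t(x_u))$ is triangular and invertible, so the $p_t$ are linearly independent. There are at most $k^{s-1}$ monomials of degree $s-1$.
\end{proof}

\subsection{New results and proof of Theorem \ref{thm-up}}

Fix $\F$ together with its ordering. The next definition describes the points that the pruning rule can keep.

\begin{definition}
An index $j$ is \emph{exposed} by the bundle $B=(V_1,\dots,V_l)$ if there are subspaces $W_a\subseteq V_a$ and a set $O$ of at most $z$ indices such that
$$f_j\notin\bigcup_{a=1}^lW_a,\qquad\text{and}\qquad f_h\in\bigcup_{a=1}^lW_a\quad\text{for all }h<j,\ h\notin O.$$
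We fix one such choice for each pair $(B,j)$ and call it the \emph{witness}.
\end{definition}

The key fact is that $k+1$ points exposed by a common random bundle have a fair chance of lying in a fixed subspace of small dimension.

\begin{proposition}\label{prop-key}
Let $(B,j_0,\dots,j_k)$ be a random variable with finitely many values, where $B$ is a bundle and each $j_i$ is exposed by $B$.
\begin{enumerate}
\item[(i)] There is a fixed subspace of dimension at most $k(k+1)$ which contains all of $f_{j_0},\dots,f_{j_k}$ with probability at least $n^{-(k+1)}$.
\item[(ii)] For every integer $s\ge1$, there is a fixed subspace of dimension at most
$$3k+\frac{8kl}{s}\ln k$$
which contains all of $f_{j_0},\dots,f_{j_k}$ with probability at least $\big(8nk^{2(s-1)}\big)^{-(k+1)L}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $j^*$ be the largest index exposed by some bundle, with witness $(W_a),O$. Every $f_j$ with $j\le j^*$ lies in one of the $W_a$ or in one of the spaces $\R f_h$, $h\in O\cup\{j^*\}$. These are at most $n$ subspaces, each of dimension at most $k$. By the pigeonhole principle we can choose $Y_0,\dots,Y_k$ among them so that the event
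$$\Ev_0=\{f_{j_i}\in Y_i\text{ for all }i\}$$
has probability at least $n^{-(k+1)}$. The sum of the $Y_i$ proves (i).

(ii) Put $M=k^{s-1}$ and $\theta=1/(8nM^2)$. We maintain an event $\Ev\subseteq\Ev_0$ of positive probability and fixed subspaces $U,Z_0,\dots,Z_k$ such that
$$U\subseteq Z_i\qquad\text{and}\qquad f_{j_i}\in Z_i\ \text{ on }\Ev,\qquad 0\le i\le k.$$
At the start $\Ev=\Ev_0$, $U=\{0\}$ and $Z_i=Y_i$. Write $d_i=\dim(Z_i/U)$. Call $i$ \emph{active} if $d_i\ge2$, and let $\Delta$ be the sum of the $d_i$ over the active indices. A subspace $Z$ is \emph{small for $i$} if $U\subseteq Z\subseteq Z_i$ and $\dim(Z/U)\le d_i/2$. A subspace $V$ \emph{dominates $i$} if $U+(V\cap Z_i)$ is not small for $i$. While there is an active index, we make one of two moves.

\smallskip
\emph{First move.} Suppose that for some active $i$ there is a subspace $Z$, small for $i$, with $\Pr(f_{j_i}\in Z\mid\Ev)\ge\theta$. Then we replace $Z_i$ by $Z$, and $\Ev$ by $\Ev\cap\{f_{j_i}\in Z\}$.

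\smallskip
If the first move is not available, we claim that for every active $i$,
\begin{equation}\label{claim}
\Pr\big(V_a\text{ dominates }i\text{ for at least }s\text{ values of }a\ \big|\ \Ev\big)\ge\tfrac12 .
\end{equation}
Suppose not. Let $\Ev'\subseteq\Ev$ be the event that at most $s-1$ members of $B$ dominate $i$. Then $\Pr(\Ev'\mid\Ev)\ge1/2$, and so
\begin{equation}\label{spread}
\Pr(f_{j_i}\in Z\mid\Ev')<2\theta\qquad\text{for every $Z$ small for }i.
\end{equation}
Draw $M+1$ independent copies $(B^t,j^t)$ of $(B,j_i)$ conditioned on $\Ev'$, and let $(W_a^t),O^t$ be their witnesses. For $t\ne u$, call the pair $(t,u)$ \emph{bad} if $j^u\in O^t\cup\{j^t\}$, or if $f_{j^u}$ lies in a member of $B^t$ that does not dominate $i$.

Fix the $t$-th copy, and recall that $f_{j^u}\in Z_i$. If the pair is bad, then $f_{j^u}$ lies in one of the following subspaces:
\begin{itemize}
\item $U+\R f_h$, where $h\in O^t\cup\{j^t\}$ and $f_h\in Z_i$;
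\item $U+(V\cap Z_i)$, where $V$ is a member of $B^t$ that does not dominate $i$.
\end{itemize}
There are at most $n$ of them, and all are small for $i$ because $d_i\ge2$. By (\ref{spread}) and independence, the pair is bad with probability at most $2n\theta$. Since $M(M+1)\cdot2n\theta\le1/2$, some outcome has no bad pair. In that outcome the indices $j^t$ are distinct, and we relabel the copies so that $j^1<\dots<j^{M+1}$.

For each $t$, and each $a$ such that the $a$-th member of $B^t$ dominates $i$, choose a linear form that vanishes on $W_a^t$ and equals $1$ at $f_{j^t}$. Let $p_t$ be the product of these forms, multiplied if necessary by further forms equal to $1$ at $f_{j^t}$, so that its degree is $s-1$. Then $p_t(f_{j^t})=1$. Now let $u<t$. Since $j^u<j^t$ and $j^u\notin O^t$, we have $f_{j^u}\in W_a^t$ for some $a$. The pair $(t,u)$ is not bad, so the $a$-th member of $B^t$ dominates $i$, and therefore $p_t(f_{j^u})=0$. All these points lie in $Y_i$, and Lemma~\ref{lem-tri} gives $M+1\le M$. This contradiction proves (\ref{claim}).

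\smallskip
\emph{Second move.} Suppose that the first move is not available. By (\ref{claim}),
$$\mathbb E\Big(\sum_{a=1}^l\ \sum_{\substack{i\text{ active}\\ V_a\text{ dominates }i}}d_i\ \Big|\ \Ev\Big)\ge\frac{s\Delta}2 .$$
Hence there is a subspace $V$ of dimension at most $k$ such that the active indices dominated by $V$ satisfy $\sum d_i\ge s\Delta/(2l)$. Fix such a $V$. Replace $U$ by $U+V$ and every $Z_i$ by $Z_i+V$, and leave $\Ev$ unchanged. Since $U\subseteq Z_i$, we have $Z_i\cap(U+V)=U+(V\cap Z_i)$, and the new value of $d_i$ is
$$\dim\frac{Z_i+V}{U+V}=\dim\frac{Z_i}{U+(V\cap Z_i)}.$$
Thus no $d_i$ increases, and those of the dominated indices are at least halved. The new value of $\Delta$ is at most $(1-\frac{s}{4l})\Delta$.

\smallskip
It remains to count the moves. Neither move increases any $d_i$. A first move at least halves some $d_i\ge2$, and initially $d_i\le k$, so there are at most $(k+1)\log k$ first moves. Also $\Delta\le2k^2$ initially and $\Delta\ge2$ before every move, so there are at most $1+(8l/s)\ln k$ second moves. The process therefore stops, and it does so with all $d_i\le1$. At that time
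$$\dim(Z_0+\dots+Z_k)\le\dim U+k+1\le3k+\frac{8kl}s\ln k,$$
and
$$\Pr(\Ev)\ge n^{-(k+1)}\theta^{(k+1)\log k}\ge\theta^{(k+1)L}.$$
The subspace $Z_0+\dots+Z_k$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-up}]
Let $p$ be the probability that $A_\w$ is not weakly admissible, and assume $p>0$. For such a matrix, choose a cover $\bS$ of $A_\w\F$ which has a pruned space of dimension greater than $k$. The choice can be made to depend only on the ranks of the subsets of $A_\w\F$, so it is measurable.

Stop the pruning rule just before the first step at which some subspace would reach dimension $k+1$. The current subspaces form a bundle $B$. Let $j_0,\dots,j_{k-1}$ be the indices already added to that subspace, and let $j_k$ be the current index. Each $j_i$ is exposed by $B$: take $O=S_0$, and take for $W_a$ the subspaces as they were just before $j_i$ was processed. The vectors $f_{j_0},\dots,f_{j_k}$ are linearly independent. Their images are dependent, because the indices belong to one class of $\bS$. Hence $A_\w$ is not injective on any subspace containing all of them.

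Apply Proposition~\ref{prop-key} to $(B,j_0,\dots,j_k)$, under the law of $A_\w$ conditioned on not being weakly admissible. If it gives a fixed subspace of dimension at most $D$ and a probability at least $e^{-E}$, then Lemma~\ref{lem-net} yields
$$p\,e^{-E}\le2\cdot9^De^{-c_0r}.$$
So $p\le\delta$ as soon as $c_0r\ge D\ln9+E+\ln(2/\delta)$.

Part (i) of the proposition gives the second term of the minimum. In part (ii) take $s=\lceil\sqrt{l/L}\,\rceil$, so that $l/s\le\sqrt{lL}$ and $s-1\le\sqrt{l/L}$. As $\ln k\le L$ and $k+1\le2k$, we may take
$$D=11\,k\sqrt l\,L^{3/2},\qquad E=2kL\ln(8n)+4k\sqrt l\,L^{3/2}.$$
Since $11\ln9+4<29$, this gives the first term.
\end{proof}

\subsection{A critical data set}\label{sec-ex}

We now build a data set that misses being sparse by a single dimension. It contains about $k$ grids of dimension about $\mu$. Most of the subspaces can be set so as to cover all but one point of each grid, and the points left over can be chosen freely. If their images are dependent, the missing dimension is gained.

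Assume $k\ge9$ and $l\ge17$, and set
$$d=\Big\lfloor\min\Big\{\frac{\sqrt{l-1}}2,\frac{k-1}4\Big\}\Big\rfloor,\quad
g=\Big\lfloor\frac{k-1}{4d}\Big\rfloor,\quad \beta=gd,\quad \nu=\beta d,\quad \kappa=\Big\lfloor\frac k2\Big\rfloor+1 .$$
Then $d\ge2$, $d\ge4\mu/27$ and $\beta\ge(k-1)/8\ge k/9$. It follows that
\begin{equation}\label{par}
4d^2+1\le l,\qquad \kappa+g(d+2)\le\kappa+2\beta\le k,\qquad \frac{k\mu}{64}\le\nu\le\frac{k^2}{16}.
\end{equation}

\emph{Blocks and labels.} There are $\beta$ blocks $b$, divided into $d$ groups of $g$ blocks each. There are $l$ labels $a$. Of these, $4d^2$ are \emph{switches} $(\gamma,t,\sigma,c)$, where $\gamma$ is a group, $1\le t\le d$, $\sigma\in\{\pm1\}$ and $c\in\{0,\sigma\}$. One further label $*$ is the \emph{collector}. The other labels are \emph{idle}.

\emph{Coordinates.} The space $\R^N$ is the orthogonal sum of the following coordinate subspaces:
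\begin{itemize}
\item for each block $b$, a space $X_b$ with coordinate vectors $o_b$, $u_b$, $v_{b,t}$ and $p_{b,t,\sigma}$, where $1\le t\le d$ and $\sigma=\pm1$; the $2\nu$ vectors $p_{b,t,\sigma}$ are called \emph{selectors};
\item for each label $a$, a space $P_a$ of dimension $\kappa$;
\item the span of $q$ coordinate vectors called \emph{fillers}, with $q$ given by (\ref{q}) below.
\end{itemize}

\emph{Cores.} For a switch $a=(\gamma,t,\sigma,c)$ and a block $b$ in the group $\gamma$, let
$$C_{a,b}=\spn\Big(\{u_b,\ o_b+c\,v_{b,t}-p_{b,t,\sigma}\}\cup\{v_{b,t'}:t'\ne t\}\Big).$$
Let $C_{*,b}=\R o_b$, and $C_{a,b}=\{0\}$ in all other cases. The \emph{core} of $a$ is $C_a=P_a\oplus\bigoplus_bC_{a,b}$. By (\ref{par}), its dimension is at most $k-g$ for a switch, at most $k-\beta$ for the collector, and at most $k$ for an idle label. Define $q$ by
\begin{equation}\label{q}
\sum_a\dim C_a+2\nu+q+\beta=lk+z+1 .
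\end{equation}
Since $4d^2g=4\nu$, the bounds on the cores show that $q>z$.

\emph{The data.} The set $\F$ consists of the selectors, the fillers, and the following points.
\begin{itemize}
\item For each label $a$, we take $lk+z+1$ integer points of $C_a$ such that any $\dim C_a$ of them form a basis. Points on a moment curve will do.
\item For each block $b$ and each $y\in\{0,\pm1\}^d$, we take the \emph{grid point}
$$x_b(y)=o_b+\sum_{t=1}^dy_tv_{b,t}\quad\text{if }y\ne0,\qquad x_b(0)=o_b+u_b .$$
\end{itemize}

An \emph{assignment} sends every selector and every filler to a label. We allow here extra idle labels with core $\{0\}$. Given an assignment, let $T_a$ be the span of $C_a$ and of the vectors sent to $a$.

\begin{lemma}\label{lem-left}
For every assignment, $\sum_a\dim T_a=lk+z+1-\beta$. Moreover, one can choose a grid point $x_b$ in each block so that, for every label $a$, the projections of these $\beta$ points onto $T_a^\perp$ are mutually orthogonal and have squared norm at least $1/2$.
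\end{lemma}

\begin{proof}
The generators of $C_a$ remain independent when the selector and filler coordinates are deleted. So each vector sent to $a$ raises the dimension by one, and the first assertion follows from (\ref{q}).

Fix a block $b$, in the group $\gamma$. For each $t$ there are two selectors $p_{b,t,\sigma}$ and three values in $\{0,\pm1\}$. We can thus choose $y_t$ different from $c$ whenever $p_{b,t,\sigma}$ is sent to $(\gamma,t,\sigma,c)$. Let $x_b=x_b(y)$. For a label $a$, define $\xi\in X_b$ as follows.
\begin{itemize}
\item If $C_{a,b}=\{0\}$, let $\xi=o_b$.
\item If $a=*$, let $\xi=v_{b,t}$ for some $t$ with $y_t\ne0$, or $\xi=u_b$ if $y=0$.
\item If $a=(\gamma,t,\sigma,c)$ and $p_{b,t,\sigma}$ is not sent to $a$, let $\xi=o_b+p_{b,t,\sigma}$.
\item If $a=(\gamma,t,\sigma,c)$ and $p_{b,t,\sigma}$ is sent to $a$, let $\xi=v_{b,t}-c\,o_b$.
\end{itemize}
In each case $\xi\perp T_a$, $\|\xi\|^2\le2$ and $|\langle x_b,\xi\rangle|\ge1$. Hence $\dist^2(x_b,T_a)\ge1/2$. Finally, every generator of $T_a$ lies in $X_b$ or is orthogonal to it. So the projection of $x_b$ onto $T_a^\perp$ stays in $X_b$, and the projections from different blocks are orthogonal.
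\end{proof}

\begin{lemma}\label{lem-not}
The set $\F$ is not $(l,k)$-sparse with $z$ outliers.
\end{lemma}

\begin{proof}
Suppose that a bundle contains all but at most $z$ of the points. For each label $a$, one of its members contains more than $k$ of the points chosen in $C_a$, and so contains $C_a$. No member contains two cores, because $2\kappa>k$. We may therefore index the members by the labels, with $C_a\subseteq V_a$.

Add the lines through the uncovered points as further subspaces $V_a$, with extra idle labels. Now every point is covered and $\sum_a\dim V_a\le lk+z$. Send each selector and each filler to a subspace that contains it, so that $T_a\subseteq V_a$. Each point $x_b$ of Lemma~\ref{lem-left} lies in some $V_a$, and those that lie in a given $V_a$ are independent modulo $T_a$. Hence
$$\sum_a\dim V_a\ge\sum_a\dim T_a+\beta=lk+z+1,$$
a contradiction.
\end{proof}

For $\mathbf y=(y_{b,t})\in\R^\nu$, write $v(\mathbf y)=\sum_{b,t}y_{b,t}v_{b,t}$ and $y_b=(y_{b,1},\dots,y_{b,d})$.

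\begin{lemma}\label{lem-yes}
Let $\mathbf y\in\{0,\pm1\}^\nu$ be nonzero, and let $\lambda_b=\|y_b\|^2/\|\mathbf y\|^2$. There is a bundle $(V_a)$ whose union contains all of $\F$, except possibly $z$ fillers and the points $x_b(y_b)$, and such that
$$x_b(y_b)-\lambda_b\,v(\mathbf y)\in V_*\qquad\text{for every block }b.$$
\end{lemma}

\begin{proof}
Start with $V_a=C_a$. For $b$ in the group $\gamma$, add $p_{b,t,\sigma}$ to the subspace of the switch $(\gamma,t,\sigma,c)$, where $c=0$ if $y_{b,t}=\sigma$ and $c=\sigma$ otherwise. This subspace then contains $o_b+c\,v_{b,t}$, and hence every $x_b(y')$ with $y'_t=c$. As $\sigma$ ranges over $\pm1$, the number $c$ ranges over the two values different from $y_{b,t}$. So all grid points of the block other than $x_b(y_b)$ are covered. Each switch has received at most $g$ selectors, so its dimension is at most $k$.

The space $C_*+\spn\{x_b(y_b)\}_b$ has dimension $\dim C_*+\beta\le k$. It contains the vector
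$$v(\mathbf y)=\sum_{b:\,y_b\ne0}\big(x_b(y_b)-o_b\big),$$
which is nonzero and orthogonal to $C_*$. Let $V_*$ be the orthogonal complement of $v(\mathbf y)$ in that space. It contains $C_*$ and all the vectors $x_b(y_b)-\lambda_bv(\mathbf y)$.

The dimensions now add up to $\sum_a\dim C_a+2\nu+\beta-1=lk-(q-z)$. We can therefore distribute $q-z$ fillers among the subspaces without exceeding dimension $k$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm-low} and \ref{thm-noise}}

\begin{proof}[Proof of Theorem \ref{thm-low}]
We give two sets that satisfy (i). They satisfy the conclusion of (ii) when
\begin{equation}\label{two}
r\log(2kH)\le\frac{k\mu}{128}\qquad\text{and}\qquad r\log(2kH)\le\frac k4\log\Big(l+\frac zk\Big),
\end{equation}
respectively. The larger of the two right-hand sides is at least $\Phi/132$, so this suffices.

For the second condition, let $\F$ be the standard basis of $\R^m$ with $m=lk+z+1$. It satisfies (i), because a subspace of dimension $k$ contains at most $k$ of its points. Let $h=\lceil k/2\rceil$. The number of possible values of a sum of $h$ columns of $A$ is at most
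$$(2hH+1)^r<(2kH)^{2r}\le(l+z/k)^{k/2}\le\binom mh .$$
Two different sets of $h$ columns thus have the same sum. Since $2h\le k+1$, some $k+1$ columns are dependent and fit in one subspace of dimension $k$. The remaining $(l-1)k+z$ columns fit in $l-1$ subspaces with $z$ outliers.

Now consider the first condition. If $k\le8$ or $l\le16$, it forces $r\le k$. Then every subset of $\R^r$ is $(l,k)$-sparse, and the same set works. Otherwise take the set $\F$ of Section~\ref{sec-ex}, which satisfies (i) by Lemma~\ref{lem-not}. As $\mathbf y$ ranges over $\{0,1\}^\nu$, each coordinate of $Av(\mathbf y)$ takes at most $\nu H+1$ values. By (\ref{par}) and (\ref{two}),
$$(\nu H+1)^r<(2kH)^{2r}\le2^\nu .$$
Subtracting two vectors with the same image, we find a nonzero $\mathbf y\in\{0,\pm1\}^\nu$ with $Av(\mathbf y)=0$. The image under $A$ of the bundle of Lemma~\ref{lem-yes} then contains every point of $A\F$, except possibly the images of $z$ fillers.
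\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-noise}]
Take the set of Section~\ref{sec-ex} with $z=0$, and let $\F_\Lambda$ be obtained by multiplying all points other than the grid points by $\Lambda$. We first show that $e_0(\F_\Lambda)\ge1/4$ for large $\Lambda$.

If not, compactness of the Grassmannian gives a bundle of $k$-dimensional subspaces that contains all the non-grid points and has error at most $1/4$ on the grid points. As in Lemma~\ref{lem-not}, we index its members by the labels and find an assignment with $T_a\subseteq V_a$. By Lemma~\ref{lem-left}, the numbers $h_a=\dim(V_a/T_a)$ add up to $\beta-1$. Attach each of the $\beta$ points $x_b$ of that lemma to a nearest subspace. Some $V_a$ receives at least $h_a+1$ of them. Their normalized projections $\hat x_b$ onto $T_a^\perp$ are orthonormal. If $Q$ denotes the orthogonal projection onto $V_a\cap T_a^\perp$, which has rank $h_a$, then summing over these points gives
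$$\sum_b\dist^2(x_b,V_a)\ge\frac12\sum_b\big(1-\|Q\hat x_b\|^2\big)\ge\frac12 .$$
This is a contradiction. We fix $\F=\F_\Lambda$ with $e_0(\F)\ge1/4$.

For any matrix $A$ and any nonzero $\mathbf y\in\{0,\pm1\}^\nu$, Lemma~\ref{lem-yes} and the identity $\sum_b\lambda_b=1$ give
\begin{equation}\label{err}
e_0(A\F)\le\sum_b\lambda_b^2\,\|Av(\mathbf y)\|^2\le\|Av(\mathbf y)\|^2 .
\end{equation}
The sum $\sum_{b,t}\|A_\w v_{b,t}\|$ has mean at most $\nu$, so it is at most $k\nu$ with probability at least $1-1/k$. In that case the $2^\nu$ points $A_\w v(\mathbf y)$, $\mathbf y\in\{0,1\}^\nu$, lie in a ball of radius $k\nu$ in $\R^r$. Let $\eta$ be their least mutual distance. If $\eta>0$, comparing volumes gives $2^\nu\le(1+2k\nu/\eta)^r$. As $r\le\nu$, we have in all cases $\eta\le4k\nu\,2^{-\nu/r}$. By (\ref{err}) and (\ref{par}),
$$e_0(A_\w\F)\le\eta^2\le\frac{k^6}{16}\,2^{-2\nu/r}\le k^6\,2^{-k\mu/(32r)}\,e_0(\F).$$
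\end{proof}

\section{Conclusions and related work}\label{sec-rel}

We have determined, up to a power of $\log(2k)$, how many rows of signs are needed to preserve $(l,k)$-sparsity, with or without outliers. The square root comes from the balance in Proposition~\ref{prop-key}. An exposed point that is dominated by fewer than $s$ subspaces can be localized by polynomials of degree less than $s$, at a cost of about $ks$ rows for all $k+1$ points. If each point is dominated by $s$ subspaces, then the subspaces are shared among the points, and about $l/s$ of them account for all the points, at a cost of about $kl/s$ rows. The proposition uses only linear algebra and is valid over every field.

The scheme of reducing, partitioning and lifting, and the notion of an admissible matrix, are taken from \cite{AACM}. Generic projection to dimension $k+1$ is also used in \cite{VMS05}. For sign matrices, three bounds on $r(l,k,0)$ follow from earlier work. The sketches of Cohen, Elder, Musco, Musco and Persu \cite{CEMMP15}, applied with rank $lk$, give $O(lk)$. A union bound over the $(k+1)$-subsets of the data, as in \cite{BDDW08,KR15}, gives $O(k\log m)$. Finally, the Helly-type argument of Dao, Dhar, \L aba and Lund \cite{DDLL25} shows that a set which is not $(l,k)$-sparse has a subset of at most $\binom{l+k}{k}$ points with the same property, and this gives $O\big(k\log\binom{l+k}{k}\big)$. The first and third bounds are at least of order $k\min\{l,k\}$. Our use of products of linear forms follows \cite{DDLL25,Fra82,Lov77}; the new step is to keep their degree near $\sqrt l$ instead of $l$.

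Skipping points that are already covered is a standard device in branching algorithms for geometric covering \cite{LM05}. The pigeonhole argument that produces a kernel vector with entries $0,\pm1$ is the classical one from coin weighing \cite{ER63}.

A fixed union of $l$ subspaces can be embedded with bounded distortion using only $O(k+\log l)$ rows of signs; see \cite{Dir16}. Specific clustering algorithms also succeed in dimension nearly linear in $k$, under assumptions on the position of the subspaces and on the distribution of the points \cite{HTB17}. Theorem~\ref{thm-low} shows that arbitrary data behaves differently, since the image can be covered by subspaces that depend on the matrix.

For noisy data, the $l$-means cost is preserved in dimension logarithmic in $l$ \cite{MMR19}. Charikar and Waingarten \cite{CW22} studied the dimension needed to preserve the optimal value in projective clustering, and gave upper bounds for a single subspace and for unions of lines. Theorem~\ref{thm-noise} shows that for general unions of subspaces no bound of the form $k\cdot\mathrm{polylog}(kl)$ is possible. We have not proved a matching upper bound for noisy data, because our polynomial argument depends on exact vanishing. That question remains open, as does the exact power of the logarithm in Corollary~\ref{cor-law}.

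\end{document}
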